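# Locally Private Learning with VC-Dimension Many Examples per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy, learning a class $H$ of VC dimension two can take $|H|^{\Omega(1)}$ users if each user holds one example. Known general learners avoid this cost by giving each user a number of examples polynomial in $\ln|H|$ or in the Littlestone dimension. We show that the cost disappears exactly at the VC dimension $v$. With $v$ examples per user, every class of VC dimension $v$ can be learned properly and agnostically from $|H|^{o(1)}$ users, whereas with $v-1$ examples some classes need $\Omega(|H|^{1/v})$ users. With $v+1$ examples, $\exp(O(\sqrt{\ln|H|}))$ users suffice. With $O(v^3\ln\ln|H|)$ examples, the number of users is quasi-polynomial in $\ln|H|$. The same upper bounds hold for $k$-wise statistical queries. They follow from a new property of VC classes: the version spaces of two small independent samples cannot be nearly disjoint on average.

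## 1 Introduction

In local differential privacy (LDP), users randomize their data before sending it to a server. When each user has one example, the model is equivalent to statistical queries [1], and a small VC dimension does not guarantee cheap learning. Lines in a finite plane have VC dimension two, yet the number of users needed to learn them is exponential in $L:=\ln|H|$ [2].

A user who holds $m$ examples can process them jointly, and two known results describe the effect. Feldman and Ghazi [3] construct, for every $m$, a class of VC dimension $m+1$ that still needs $e^{\Omega(L)}$ users. Ghazi, Kumar and Manurangsi [4] show that $O(L)$ users suffice for every class once $m$ is polynomial in $L$. For a class of bounded VC dimension, these results leave a gap between a constant and $\mathrm{poly}(L)$. Can the exponential cost be removed with a number of examples per user that depends only on the VC dimension?

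The difficulty is agreement. With $O(v)$ examples, each user can find a good hypothesis alone. However, a private message carries $O(1)$ bits of information, while naming a hypothesis takes about $L$ bits. Many users must therefore describe the same hypothesis, and earlier methods use large local samples to make them agree.

We answer the question positively and determine the exact threshold. Table 1 lists the bounds.

**Table 1.** Number of users for classes of VC dimension $v$. The accuracy, the privacy level, $v$ and $j$ are fixed.

| Examples per user | Users | Reference |
|---|---|---|
| at most $v-1$ | $e^{\Omega(L)}$ for some classes | [3], Theorem 4 |
| $v$ | $e^{o(L)}$ | Theorem 3(a) |
| $v+1$ | $e^{O(\sqrt L)}$ | Theorem 3(b) |
| $O(vj\ln(2vj))^j$ | $e^{O(L^{1/(j+1)})}$ | Theorem 3(c) |
| $O(v^3\ln L)$ | $L^{O(\ln^2L)}$ | Theorem 3(d) |
| $\tilde O(L^2)$ | $O(L)$ | [4] with [5], realizable case |

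On the domain $\{0,1\}^d$ we have $L=O(d)$. Thus $v+1$ examples per user reduce the worst-case number of users from $2^{\Omega(d)}$ to $2^{O(\sqrt d)}$, and $O(\log d)$ examples make it quasi-polynomial in $d$.

The paper has three contributions.

- We bound from below the overlap between the version spaces of two independent samples. This lets the server find a set of noticeable probability in any VC family that contains a heavy set.
- We turn this search procedure into a proper agnostic learner in which each user sends one bit.
- We conclude that $m=v$ is the exact threshold for learning with subexponentially many users. In particular, the classes of [3] have the smallest VC dimension that permits their exponential lower bound.

## 2 Related Work

**Queries on several examples.** Blum, Kalai and Wasserman [6] introduced $k$-wise statistical queries. They showed that logarithmic arity does not help weak learning under a fixed distribution. Feldman and Ghazi [3] separated arity $k$ from arity $k+1$ for distribution-free learning. They also simulated $k$-wise queries by unary ones for flat distribution families and for queries of low communication complexity. We restrict only the VC dimension.

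**User-level privacy.** Estimation under user-level LDP is studied in [7, 8]. The general learners of [4] use correlated sampling to make most users output the same hypothesis, a property also known as replicability. Finite classes are replicably learnable from $\tilde O(L^2)$ examples [5], and a polynomial dependence on $L$ is necessary in general [9]. The alternative route through central privacy [4, 5, 10] has a cost polynomial in the Littlestone dimension, which can be of order $L$ even when $v=1$. We need users to agree only with a small probability.

**Techniques.** Our algorithms use min-wise hashing [11], prefix search for heavy hitters [12], and multiplicative weights over the domain [13, 2]. A shared random order on hypotheses also appears in [5]. Ramsey's theorem was used for privacy lower bounds in [14], whereas here it gives an upper bound. Lemma 2 is a special case of Matoušek's fractional Helly theorem [15]. Lemma 4 follows the packing arguments behind low-crossing and regularity partitions [16, 17].

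## 3 Preliminaries

Let $H$ be a finite class of subsets of $\mathcal X$, identified with their indicator functions. Its VC dimension is at most $v\ge1$, and $L=\ln|H|\ge3$. We merge points on which all hypotheses agree, so that $\ln|\mathcal X|\le 2^{v+2}L$ by Lemma 7(1) and (2).

Each of $n$ users holds $m$ independent examples from an unknown distribution $D$ on $\mathcal X\times\{0,1\}$. We write $P$ for the marginal on $\mathcal X$, and $\mathrm{err}(h)=\Pr_D(h(x)\ne y)$.

**Definition 1.** In a *user-level $\epsilon$-LDP protocol*, users speak once each, in order. A message may depend on the user's examples, public randomness and earlier messages. Given the last two, replacing all of the user's examples changes the probability of any set of messages by a factor of at most $e^\epsilon$.

The protocol *learns $H$ to accuracy $\alpha$* if, for every $D$, its output satisfies $\mathrm{err}(\hat h)\le\min_{h\in H}\mathrm{err}(h)+\alpha$ with probability at least $3/4$. It is *proper* if $\hat h\in H$. Throughout, $\alpha,\epsilon\in(0,1]$.

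A *$k$-wise query with tolerance $\tau$* specifies a $[0,1]$-valued function $\phi$ of $k$ examples and receives $\mathbb E_{D^k}\phi$ up to an error of $\tau$. The following simulation is standard [1, 3].

**Proposition 1.** Any $q$ adaptive queries of arity at most $m$ and tolerance $\tau$ can all be answered correctly, with probability at least $7/8$, by a user-level $\epsilon$-LDP protocol with $O(q\ln(2q)/(\tau^2\epsilon^2))$ users who send one bit each.

Indeed, assign fresh users to each query. Each draws a bit with mean $\phi$ and flips it with probability $1/(1+e^\epsilon)$. The server debiases the average, and Hoeffding's inequality gives the claim.

We write $[N]=\{1,\dots,N\}$. Constants hidden by $O(\cdot)$ may depend on $v$, $\alpha$ and the parameters $\zeta,j$ below. They never depend on $H$, $D$ or $\epsilon$. The constants in bounds on $m$ for our learners are absolute.

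## 4 Finding a Heavy Set

We first treat a problem without labels. A known family $\mathcal S$ contains a set of probability at least $\alpha/2$, and the server wants to find a member whose probability is not too small.

### 4.1 Overlap of Version Spaces

For a tuple $T$ of points, let $V(T)$ be the collection of members of $\mathcal S$ that contain every point of $T$. Define

$$J_k=\mathbb E_{T,T'\sim P^k}\frac{|V(T)\cap V(T')|}{|V(T)\cup V(T')|},$$

where $T$ and $T'$ are independent and $0/0=0$. The heavy set alone only guarantees that $J_k$ is of order $1/|\mathcal S|$. A bound on the VC dimension gives much more.

**Theorem 1.** Let $\mathcal S$ have VC dimension at most $v$, with $\emptyset\in\mathcal S$ and $|\mathcal S|\le e^L$. Suppose $P(S^*)\ge\alpha/2$ for some $S^*\in\mathcal S$. Then $\max_{1\le k\le m}J_k\ge\eta$ for each of the following choices, where $\eta\le\alpha/(2m)$ does not depend on $\mathcal S$ or $P$.

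- **(a)** $m=v$ and $\ln(1/\eta)\le\zeta L+O(1)$, for any fixed $\zeta>0$.
- **(b)** $m=v+1$ and $\ln(1/\eta)=O(\sqrt L)$.
- **(c)** $m\le(Cvj\ln(2vj))^j$ and $\ln(1/\eta)=O(L^{1/(j+1)})$, for any fixed integer $j\ge1$. Here $C$ is absolute.
- **(d)** $m=72v^3(3+\lceil\log_2L\rceil)$ and $\ln(1/\eta)=O(\ln^3L)$.

Appendix A contains the proof. We group the sets by their traces on a large auxiliary sample, and grade each trace by the logarithm of its multiplicity. If the overlap is small, then almost every small subset of a trace also lies in a trace of higher level. We show that this cannot continue through all levels. The auxiliary sample appears only in the analysis.

### 4.2 The Search Procedure

For an order $\sigma$ on $\mathcal S$, let $F_\sigma(T)$ be the first member of $V(T)$, if there is one. Give the members of $\mathcal S$ distinct binary names of a common length $O(L)$.

**Algorithm 1: Search$(\mathcal S,r)$**

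For each $k\in[m]$ and each of $r$ independent uniform orders $\sigma$:

1. Start with the empty prefix.
2. For each one-bit extension $s$ of a retained prefix, query the probability that $F_\sigma(T)$ exists and has a name beginning with $s$, where $T\sim P^k$. Use tolerance $\eta/8$.
3. Retain $s$ if the answer is at least $3\eta/8$, and continue to the next length.
4. If a complete name is retained, return its set.

If no complete name is ever retained, return "none".

**Theorem 2.** Algorithm 1 makes $O(mrL/\eta)$ queries, and any set that it returns has $P(S)\ge\eta/4$. If $\max_{k\le m}J_k\ge\eta$, it returns a set with probability at least $1-e^{-r\eta/2}$.

The proof is in Appendix B.

## 5 Agnostic Learning

The server keeps a guess $Q$ for $P$ and builds a small cover of $H$ under $Q$. If this is not also a cover under $P$, some disagreement region is light under $Q$ and heavy under $P$. Algorithm 1 then finds a region that $Q$ underestimates, and the guess is corrected. Labels are used only at the end.

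**Algorithm 2: Learn$(H)$**

Let $Q$ be uniform on $\mathcal X$. Set $t_0=\lfloor25\ln|\mathcal X|/\eta\rfloor+1$ and $r=\lceil(2/\eta)\ln(8t_0)\rceil$. Repeat at most $t_0$ times:

1. Choose a maximal $G\subseteq H$ such that $Q(g\triangle g')>\eta/8$ for distinct $g,g'\in G$.
2. For each $g\in G$, run Search$(\mathcal S_g,r)$, where
$$\mathcal S_g=\{h\triangle g:\ h\in H,\ Q(h\triangle g)\le\eta/8\}.$$
3. If some call returns a set $S$, replace $Q(x)$ by $Q(x)(1+\mathbf 1_S(x))/(1+Q(S))$.
4. Otherwise, query $\mathrm{err}(g)$ for every $g\in G$ with tolerance $\alpha/4$, and return a hypothesis with the smallest answer.

**Theorem 3.** Every finite class $H$ of VC dimension at most $v$ can be properly learned to accuracy $\alpha$ under user-level $\epsilon$-LDP, with one bit per user, in each of the following regimes.

- **(a)** $m=v$ and $n=O(|H|^\zeta)/\epsilon^2$, for any fixed $\zeta>0$.
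- **(b)** $m=v+1$ and $n=e^{O(\sqrt L)}/\epsilon^2$.
- **(c)** $m\le(Cvj\ln(2vj))^j$ and $n=e^{O(L^{1/(j+1)})}/\epsilon^2$, for any fixed $j\ge1$.
- **(d)** $m=72v^3(3+\lceil\log_2L\rceil)$ and $n=e^{O(\ln^3L)}/\epsilon^2$.

The same bounds, without the factor $1/\epsilon^2$, hold for the number and the inverse tolerance of $m$-wise statistical queries.

Appendix C.1 gives the proof. Part (a) cannot be improved by even one example. This was shown in [3] using hyperplanes. For completeness, Appendix C.2 proves the following explicit version.

**Theorem 4.** Let $v\ge2$ and let $p\ge16v$ be prime. There is a class with VC dimension $v$ and $|H|=p^v$ such that, for $m\le v-1$, learning to accuracy $1/4$ under user-level $\epsilon$-LDP requires

$$n\ge\frac{|H|^{1/v}}{18v\epsilon^2}.$$

This holds even for improper learners and realizable distributions.

Together, the two theorems locate the threshold. The worst-case exponent of $|H|$ in the number of users is at least $1/v$ when $m<v$, and it is zero when $m\ge v$.

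## 6 Conclusion

The VC dimension is exactly the number of examples per user at which locally private learning stops requiring $|H|^{\Omega(1)}$ users. A further constant number of examples gives $\exp(O(L^a))$ users for any fixed $a>0$, and $O(\ln L)$ examples give a quasi-polynomial bound.

**Limitations.** We do not determine whether $\mathrm{poly}(L)$ users suffice when $m$ depends only on $v$, and we do not claim that the rates in parts (b)–(d) are optimal. The hidden constants grow quickly with $v$, and in part (a) they involve Ramsey numbers. The protocol is interactive and enumerates $H$, so it need not run in time polynomial in $L$.

## Appendix A: Overlap of Version Spaces

### A.1 Reduction to a Finite Problem

An *$(N,R)$-graded family* is a family $\mathcal C$ of subsets of $[N]$, together with a level function $\lambda:\mathcal C\to\{0,\dots,R\}$. We require that $\mathcal C$ has VC dimension at most $v$ and contains $\emptyset$ and $[N]$.

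A set $I$ is *tight* for $c\in\mathcal C$ if $I\subseteq c$ and no member of level above $\lambda(c)$ contains $I$. A *tight pair of size $k$* consists of two disjoint $k$-element sets that are tight for the same member.

**Lemma 1.** Suppose every $(N,R)$-graded family has a tight pair of size between $1$ and $m$. Then, under the assumptions of Theorem 1,

$$\max_{k\le m}J_k\ \ge\ \eta:=\frac{e^{-L/R}}{m(N+1)^v}\Big(\frac{\alpha}{2N}\Big)^{2m}.$$

In particular,

$$\ln(1/\eta)\le L/R+O(m\ln N).\tag{1}$$

*Proof.* Let $P^*$ be $P$ conditioned on $S^*$, and let $J_k^*$ be the overlap under $P^*$. Then $J_k\ge(\alpha/2)^{2k}J_k^*$.

Draw $x_1,\dots,x_N$ independently from $P^*$. The *trace* of $S$ is $\{i:x_i\in S\}$. The family $\mathcal C$ of traces has VC dimension at most $v$ and contains $\emptyset$ and $[N]$. Let $w(c)\in[1,e^L]$ be the number of sets with trace $c$, and put $\lambda(c)=\lfloor R\ln w(c)/L\rfloor$.

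Take a tight pair $I,I'$ for some member $c$. Every set with trace $c$ belongs to $V(x_I)\cap V(x_{I'})$. Every set in $V(x_I)\cup V(x_{I'})$ has a trace of level at most $\lambda(c)$, and such a trace has multiplicity at most $e^{L/R}w(c)$. There are at most $(N+1)^v$ traces. Hence

$$\frac{|V(x_I)\cap V(x_{I'})|}{|V(x_I)\cup V(x_{I'})|}\ge\frac{e^{-L/R}}{(N+1)^v}.$$

So the sum of this ratio over all disjoint pairs $I,I'$ of a common size in $[m]$ is always at least the right side. The expectation of that sum is at most $mN^{2m}\max_kJ_k^*$, which proves the lemma. ∎

### A.2 Proof of Theorem 1(a)

Fix $R=\lceil1/\zeta\rceil$ and an integer $u>v+v(v+1)2^v$. For $I\subseteq[N]$ with $1\le|I|\le v$, choose a member $c_I\supseteq I$ of maximum level, and color $I$ by $\lambda(c_I)$.

Apply Ramsey's theorem (Lemma 7(5)) once for each size. For some $N$ depending only on $v$ and $R$, there is then a set $U$ of size $u$ within which the color of $I$ depends only on $|I|$. Consequently, for $I\subseteq U$, every $|I|$-element subset of $c_I\cap U$ is tight for $c_I$.

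If $|c_I\cap U|\ge2|I|$ for some such $I$, we have a tight pair of size at most $v$. Otherwise $|(c_I\cap U)\setminus I|<v$ for all of them.

In the latter case, choose distinct points $z_0,\dots,z_v$ uniformly from $U$. Fix a nonempty proper subset of the indices, with point set $I$, and an index $i$ outside it. Then $\Pr(z_i\in c_I)\le v/(u-v)$. There are at most $(v+1)2^v$ such choices, so with positive probability none of these events occurs.

The resulting set $Z=\{z_0,\dots,z_v\}$ satisfies $c_I\cap Z=I$ for every nonempty proper subset $I$. Since $\emptyset,[N]\in\mathcal C$, the set $Z$ is shattered, a contradiction. A tight pair therefore exists, and (1) gives part (a). ∎

### A.3 Proof of Theorem 1(b)

**Lemma 2** (cf. [15]). There is $\theta=\theta(v)\in(0,1)$ with the following property. If every subset of at most $v+1$ points of a finite nonempty set $Y$ lies in a member of a family of VC dimension at most $v$, then some member contains at least $\theta|Y|$ points of $Y$.

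*Proof.* Suppose that every member has uniform measure at most $1/t$ on $Y$, where $t\ge2$ is an integer. Draw two independent samples of $t$ uniform points each. A fixed member misses the second sample with probability at least $(1-1/t)^t\ge1/4$.

Condition on the $t$ unordered pairs of corresponding points. A fixed trace contains at least $s$ entries of the first sample and none of the second with probability at most $2^{-s}$. Therefore

$$\Pr(\text{some member contains at least }s\text{ entries of the first sample})\le4(2t+1)^v2^{-s}.$$

This is less than $1$ for $s=\lceil v\log_2(2t+1)\rceil+3$. So there is a sample on which all traces have fewer than $s$ entries. These traces cover every set of $v+1$ entries, which gives

$$\binom t{v+1}\le(t+1)^vs^{v+1}.$$

The inequality fails for a sufficiently large $t=t(v)$. Take $\theta=1/t$. ∎

Put $k=v+1$ and $N=\lceil2k(2/\theta)^R\rceil$. Suppose that there is no tight pair of size $k$.

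Let $c$ be a member with $|c|\ge2k$. Remove from $c$ one tight $k$-set, if there is one, and call the remainder $Y$. Then $|Y|\ge|c|/2\ge k$, and no $k$-subset of $Y$ is tight for $c$. Apply Lemma 2 to the members of level above $\lambda(c)$. One of them has size at least $\theta|c|/2$.

Starting from $[N]$, this step can be taken $R+1$ times. Each step raises the level, which is impossible. So a tight pair exists, and (1) with $R=\lceil\sqrt L\rceil$ gives part (b). ∎

### A.4 Proof of Theorem 1(c)

Let $\kappa(\gamma)$ be the sample size in Lemma 7(4). Define

$$\gamma_1=\tfrac12,\qquad k_i=\kappa(\gamma_i),\qquad\gamma_{i+1}=\frac1{2k_i},\qquad m=k_j.$$

Since $k_{i+1}=\lceil2C_0vk_i\ln(4k_i)\rceil$, induction gives $k_i\le(Cvj\ln(2vj))^i$ for $i\le j$, with $C$ a large absolute constant.

Let $\mathcal P(t,\gamma,B)$ denote the following property of a graded family:

> For every member $c$ and every distribution $\pi$ on $c$ whose atoms are at most $1/B$, some member $c'$ has $\lambda(c')\ge\lambda(c)+t$ and $\pi(c')\ge1-\gamma$.

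**Lemma 3.** For every integer $s\ge1$, the property $\mathcal P(t,\gamma_{i+1},B)$ implies $\mathcal P(st,\gamma_i,4sk_i2^sB)$.

*Proof.* Let $|c|\ge B$. By the minimax theorem, there is a distribution $\mu_c$ on members of level at least $\lambda(c)+t$ such that

$$\mathbb E_{x\sim\pi}\Pr_{c'\sim\mu_c}(x\notin c')\le\gamma_{i+1}$$

for every $\pi$ on $c$ with atoms at most $1/B$. Let $E_c$ be the set of $x\in c$ for which the inner probability exceeds $\gamma_{i+1}$. Then $|E_c|<B$, since otherwise the uniform distribution on $E_c$ would violate the inequality. For members with $|c|<B$, put $E_c=c$ and let $\mu_c$ be the point mass at $c$.

Now fix $c_0$ and a distribution $\pi$ on it with atoms at most $1/(4sk_i2^sB)$. Suppose that no member of level at least $\lambda(c_0)+st$ has $\pi$-measure at least $1-\gamma_i$.

Run the Markov chain $c_{a+1}\sim\mu_{c_a}$, and independently draw $T\sim\pi^{k_i}$. Let $\mathcal E$ be the event that $T$ meets $E_{c_a}$ for some $a<s$. Conditioning on the chain gives

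$$\Pr(\mathcal E)\le2^{-s}/4.\tag{2}$$

Next condition on $T$. Whenever $T\subseteq c_a\setminus E_{c_a}$, the next step raises the level by at least $t$. It also keeps all of $T$ with probability at least $1-k_i\gamma_{i+1}=1/2$. Thus, with probability at least $2^{-s}$, either $\mathcal E$ occurs or $T$ lies in a member of level at least $\lambda(c_0)+st$.

By Lemma 7(4), with probability at least $3/4$ the tuple $T$ lies in no such member. Hence $\Pr(\mathcal E)\ge\frac34\,2^{-s}$, contradicting (2). ∎

Suppose that there is no tight pair of size $m$. We first check $\mathcal P(1,\gamma_j,4m^2)$. Given $c$ and $\pi$, fix a tight $m$-set for $c$ if one exists, and draw $T\sim\pi^m$. Consider three bad events:

- $T$ repeats a point, which has probability at most $1/8$.
- $T$ meets the fixed tight set, which has probability at most $1/4$.
- The conclusion of Lemma 7(4) fails, which has probability at most $1/4$.

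Some $T$ avoids all three. It is not tight, so a member of higher level contains it, and that member has measure at least $1-\gamma_j$.

Let $s=\lceil L^{1/(j+1)}\rceil+1$ and $R=s^j-1$. Applying Lemma 3 a total of $j-1$ times gives $\mathcal P(s^{j-1},1/2,B)$. Here $B$ is an integer that does not depend on $N$, and $\ln B=O(s)$.

Take $N=2^sB$. Starting from $[N]$, apply this last property $s$ times, each time to the uniform distribution on the current member. Each step keeps at least half of the points, so the size stays at least $B$. The final level is at least $s^j>R$, a contradiction.

Thus a tight pair exists. Since $L/R\le2s$ and $\ln N=O(s)$, inequality (1) gives part (c). ∎

### A.5 Proof of Theorem 1(d)

We arrange some of the points in a tree on which every member has a narrow boundary. We then show that emptying this tree takes exponentially many steps in its height.

**Lemma 4.** Let $\mathcal C$ be a family on $[N]$ of VC dimension at most $v$. Let $Y\subseteq[N]$ be nonempty and $\rho\in(0,1)$. There is a random partition of $Y$ into at most $M=O(\rho^{-2^{v+1}})$ parts with the following property. If $x$ is uniform on $Y$ and $x'$ is uniform on the part containing $x$, then each fixed $c\in\mathcal C$ separates $x$ from $x'$ with probability at most $\rho$.

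*Proof.* Given a distribution $\nu$ on $\mathcal C$, consider the pseudometric $\nu\{c:c\text{ separates }x,x'\}$ on $Y$. By Lemma 7(2) and (3), it has a $(\rho/2)$-cover of size at most $M$. Assigning points to nearest centers gives parts of diameter at most $\rho$. So for every $\nu$, some partition has average separation probability at most $\rho$. The minimax theorem completes the proof. ∎

Let $b=6v$ and $\ell\ge3$. Consider the complete $b$-ary tree of height $\ell$, which has $A=b^\ell$ leaves. Once its leaves are labeled by points, a node is *full*, *empty* or *split* for $c$ according as $c$ contains all, none, or some but not all of the leaves below it.

**Lemma 5.** For some $N$ with $\ln N=O(\ell^2)$, the following holds for every family on $[N]$ of VC dimension at most $v$. The leaves can be labeled by distinct points so that every member splits at most $2v$ nodes at each depth.

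*Proof.* Put $\rho=1/(2A^4)$, take $M$ from Lemma 4, and set $\delta=1/(8AM)$ and $N=\lceil2A^2\delta^{-\ell}\rceil$. Then $\ln N=O(\ell^2)$.

Give the root the cell $[N]$. Each child of a node with cell $Y$ independently draws a partition of $Y$ from Lemma 4 and a uniform point of $Y$. Its cell is the part containing that point. Finally, each leaf draws a uniform label from its cell. Given the cell of a node, each leaf label below it is uniform on that cell.

*Distinct labels.* A cell is smaller than $\delta$ times its parent's cell with probability at most $M\delta$. There are at most $2A$ nodes. So with probability at least $3/4$, all leaf cells have size at least $2A^2$. In that case two labels coincide with probability at most $1/4$. The labels are therefore distinct with probability at least $1/2$.

*Few split nodes.* Fix a positive depth and condition on the cells one level above it. The labeled subtrees at this depth are independent. A fixed $c$ splits any one of them with probability at most $A\rho$. To see this, draw an extra uniform point from the cell of its root. If the subtree is split, then $c$ separates this point from some leaf, and Lemma 4 applies to each leaf.

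Add $A^2-1$ independent copies of each subtree. A fixed $c$ splits none of the added copies with probability at least $1-A^4\rho=1/2$. Hence

$$\Pr(\exists c\text{ splitting more than }2v\text{ originals})\le2\Pr(\exists c\text{ splitting more than }2v\text{ originals and no added copy}).$$

Condition on the $A^2$ versions of each subtree, among which the original is independently and uniformly placed. All versions together have $A^3$ leaves, so there are at most $(A^3+1)^v\le A^{4v}$ traces. For a fixed trace, the event on the right requires at least $2v+1$ specified versions to be originals. This has probability at most $A^{-2(2v+1)}$.

The left side is thus at most $2/A^2$. Summing over depths gives $2\ell/A^2<1/2$, so a suitable labeling exists. ∎

Now take $\ell=3+\lceil\log_2L\rceil$ and $R=2^{\ell-3}\ge L$. Take $N$ from Lemma 5, and fix a tree for the given graded family. Suppose that there is no tight pair of size between $1$ and $m=72v^3\ell$.

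A full node is *maximal* if it is the root or its parent is not full. A node is *dead* if its subtree contains no full node of height at least $2$.

Consider a member $c$ for which the root is not dead. We define two subsets $I,I'$ of $c$. For every maximal full node of height at least $2$, and for each of its children, put the child's first leaf in $I$ and its second leaf in $I'$.

Each maximal full node other than the root is the child of a split node, so there are at most $2vb\ell$ maximal full nodes. Thus $I$ and $I'$ are disjoint and nonempty, with a common size of at most $2vb^2\ell=m$. They cannot both be tight, so a member of higher level contains one of them.

Starting from $c_0=[N]$, we obtain a sequence $c_0,c_1,\dots,c_\tau$ that stops when the root is dead. The levels increase strictly, so $\tau\le R$. We call the indices *times*.

**Lemma 6.** Suppose that a node $u$ of height $i\ge3$ is maximal full at time $s$, is not full at any time in $(s,t]$, and is dead at time $t>s$. Then at least $2^{i-3}$ times lie strictly between $s$ and $t$.

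*Proof.* The member $c_{s+1}$ contains a leaf below every child of $u$, and it splits at most $2v$ of these children. So at least $4v$ children are full at time $s+1$. If $i=3$, this shows that $u$ is not dead at time $s+1$, which proves the claim.

Let $i>3$, and let $u'$ be one of these children. Let $t'\le t$ be the first time after $s$ at which $u'$ is dead. Let $s'\ge s+1$ be the last time before $t'$ at which it is full.

Since $u$ is not full at time $s'$, the node $u'$ is maximal full at that time. By induction, at least $2^{i-4}$ times lie strictly between $s'$ and $t'$. At each of them $u'$ is neither full nor dead, so it is split.

At most $2v$ children are split at any one time. The number of times strictly between $s$ and $t$ is therefore at least $4v\cdot2^{i-4}/(2v)=2^{i-3}$. ∎

Apply Lemma 6 to the root, with $s$ the last time at which it is full and $t=\tau$. This gives $\tau>2^{\ell-3}=R$, a contradiction. A tight pair exists, and (1) yields $\ln(1/\eta)=O(\ell^3)$. ∎

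## Appendix B: Proof of Theorem 2

Fix $k$ and $\sigma$, and let $p_\sigma(S)=\Pr_{T\sim P^k}(F_\sigma(T)=S)$.

Every retained prefix has true probability at least $\eta/4$. So at most $4/\eta$ prefixes of each length are retained, which gives the query bound. A returned set satisfies

$$P(S)\ge P(S)^k\ge p_\sigma(S)\ge\eta/4.$$

The equality $F_\sigma(T)=F_\sigma(T')$ holds exactly when the first member of $V(T)\cup V(T')$ lies in the intersection. Hence

$$J_k=\mathbb E_\sigma\sum_Sp_\sigma(S)^2\le\mathbb E_\sigma\max_Sp_\sigma(S).$$

If $J_k\ge\eta$, then with probability at least $\eta/2$ some set has $p_\sigma(S)\ge\eta/2$. All prefixes of its name are then retained. The probability that all $r$ orders fail is at most $e^{-r\eta/2}$. ∎

## Appendix C: Agnostic Learning

### C.1 Proof of Theorem 3

Take $(m,\eta)$ from Theorem 1, and assume that all queries are answered within their tolerance.

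**Termination.** A set used in step 3 has $P(S)\ge\eta/4$ and $Q(S)\le\eta/8$. The update decreases $\mathrm{KL}(P\|Q)$ by

$$P(S)\ln2-\ln(1+Q(S))\ge\eta\Big(\frac{\ln2}4-\frac18\Big)\ge\frac\eta{25}.$$

The divergence is nonnegative and starts at no more than $\ln|\mathcal X|$. So step 4 is reached within $t_0$ rounds.

**Accuracy.** Each $\mathcal S_g$ contains $\emptyset$ and has at most $e^L$ members. Its VC dimension is at most $v$, because taking symmetric differences with a fixed set preserves shattering.

Suppose that, in some round, some $\mathcal S_g$ contains a set of probability at least $\alpha/2$. By Theorems 1 and 2, that round reaches step 4 with probability at most $1/(8t_0)$. So with probability at least $7/8$, no such set exists in the final round.

By maximality of $G$, each $h\in H$ has some $g\in G$ with $h\triangle g\in\mathcal S_g$. Then $\mathrm{err}(g)\le\mathrm{err}(h)+\alpha/2$. Step 4 adds at most a further $\alpha/2$.

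**Number of users.** Lemma 7(3) gives $|G|=O(\eta^{-v})$. Since $m\le1/\eta$, the total number of queries is

$$q=O(t_0\,\eta^{-v}\,mrL/\eta)=O\big((L/\eta)^{v+5}\big),$$

and all tolerances are at least $\eta/8$. The server stops if this query budget is exceeded.

Proposition 1 now gives a private protocol with $O((L/\eta)^{v+8}/\epsilon^2)$ users and total failure probability at most $1/4$. Substituting the four bounds on $\eta$ proves the theorem. For part (a), apply Theorem 1(a) with $\zeta/(2v+16)$ in place of $\zeta$. ∎

### C.2 Proof of Theorem 4

Let $H$ consist of the graphs in $\mathbb F_p^2$ of polynomials $f$ of degree at most $v-1$. Interpolation shatters any $v$ points with distinct first coordinates. No $v+1$ points are shattered, because $v$ points of a graph determine it.

Under $D_f$, draw a uniform $u\in\mathbb F_p$ and a fair label. If the label is $1$, the point is $(u,f(u))$. Otherwise it is $(u,y)$, with $y$ uniform among the values other than $f(u)$. We may assume $m=v-1$. Let $f$ be uniformly random.

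**A variance bound.** We claim that every $[-1,1]$-valued function $\phi$ of $m$ examples satisfies

$$\mathrm{Var}_f\big(\mathbb E_{D_f^m}\phi\big)\le v/p.\tag{3}$$

Let $\psi_{\mathbf u}(f)$ be the expectation of $\phi$ given $f$ and the first coordinates $\mathbf u=(u_1,\dots,u_m)$. It is unchanged when a scalar multiple of $g_{\mathbf u}(X)=\prod_i(X-u_i)$ is added to $f$. So its Fourier coefficient at a linear functional $\xi$ vanishes unless $\xi(g_{\mathbf u})=0$.

For $\xi\ne0$, the map $\mathbf u\mapsto\xi(g_{\mathbf u})$ is a nonzero linear combination of elementary symmetric polynomials. By the Schwartz–Zippel lemma, it vanishes with probability at most $v/p$. The Cauchy–Schwarz inequality then gives

$$|\mathbb E_{\mathbf u}\hat\psi_{\mathbf u}(\xi)|^2\le\frac vp\,\mathbb E_{\mathbf u}|\hat\psi_{\mathbf u}(\xi)|^2.$$

Summing over $\xi\ne0$ and using Parseval's identity proves (3).

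**The transcript.** We use the chain-rule method of [18]. Let $\Pi_f$ be the law of the transcript under $D_f$. Let $\Pi_0$ be its law when each user draws an independent uniform polynomial.

Fix a history, and let $q_f$ and $q_0$ be the corresponding laws of the next message. By privacy, the density of that message given the user's data, relative to $q_0$, lies in $[e^{-\epsilon},e^\epsilon]$. Its average under $D_f^m$ is $dq_f/dq_0$, and the average of this over $f$ is $1$. Thus (3) gives

$$\mathbb E_f\mathrm{KL}(q_0\|q_f)\le e^\epsilon\,\mathbb E_{q_0}\mathbb E_f\Big(\frac{dq_f}{dq_0}-1\Big)^2\le e^\epsilon(e^\epsilon-1)^2\frac vp\le\frac{9\epsilon^2v}p.$$

Histories under $\Pi_0$ are independent of $f$. The chain rule therefore yields $\mathbb E_f\mathrm{KL}(\Pi_0\|\Pi_f)\le9n\epsilon^2v/p$.

**Conclusion of the proof.** Averaged over $f$, the label is independent of the point, so every fixed predictor has mean error $1/2$. By (3) and Chebyshev's inequality, its error is at most $1/4$ with probability at most $4v/p\le1/4$.

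A learner that succeeds with probability $3/4$ must therefore have $\mathbb E_f\mathrm{TV}(\Pi_0,\Pi_f)\ge1/2$. By Pinsker's and Jensen's inequalities, $9n\epsilon^2v/p\ge1/2$. ∎

## Appendix D: Auxiliary Lemmas

**Lemma 7.** Items (1)–(4) hold for every finite family of VC dimension at most $v\ge1$.

1. [19] It has at most $(N+1)^v$ traces on any $N$ points.
2. [20] Its dual family, in which points and sets exchange roles, has VC dimension less than $2^{v+1}$.
3. [21] For every probability measure and every $\rho\in(0,1]$, a subfamily whose pairwise symmetric differences have measure above $\rho$ has at most $e(v+1)(2e/\rho)^v$ members.
4. [22] There is an absolute constant $C_0\ge1$ such that the following holds for $\gamma\in(0,1/2]$ and $\kappa(\gamma)=\lceil C_0(v/\gamma)\ln(2/\gamma)\rceil$. Draw $\kappa(\gamma)$ independent points from any distribution. With probability at least $3/4$, every member that contains all of them has measure at least $1-\gamma$.
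5. (Ramsey's theorem.) For all $k$, $R$ and $u$, there is an $N$ such that every coloring of the $k$-subsets of $[N]$ with $R+1$ colors is constant on the $k$-subsets of some $u$-element set.
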